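# Determination of minimax quarantine duration for infectious diseases with changing infection rates

Claude

*Autonomous unpublished manuscript*

**Summary.** Wang and Wang (2021) choose individual quarantine durations to minimize the average quarantine of uninfected people at a given escape probability. When the epidemic changes, they advise rebuilding the rule from the current distribution. We determine how far this advice can be improved in the worst case. Populations arrive in periods of arbitrary sizes, and each is known when its period starts. We require that, up to every date, a policy use no more uninfected person-days than the best plan in hindsight whose cumulative escape probability never exceeds $\epsilon$. For every class of populations in which the features never reveal infection with certainty, we characterize the smallest escape probability that such a policy can guarantee. One explicit policy attains it for all classes at once. If only the odds of infection change, within a factor $\rho$, the minimax value is at most $(1+\log\rho)\epsilon$, whereas rebuilding the rule at a constant level may need $\rho\epsilon$. Both factors are sharp over Weibull incubation periods as $\epsilon\to0$. For a fixed Weibull, gamma or lognormal scale model with bounded feature effects, we find the limits of both factors as $\epsilon\to0$.

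**Key words:** Escape probability; Incubation period; Lower bound; Minimax policy; Online allocation.

## 1. Introduction

Quarantine of travellers or contacts often stays in force for months, while the proportion of infected entrants rises and falls by orders of magnitude. The same quarantine prevents many more escapes at the peak of a wave than after it. A good policy should therefore distribute quarantine over time as well as over individuals.

Farewell et al. (2005) based the duration on the distribution of the incubation period. Wang and Wang (2021) let it depend on individual features. They minimized the average quarantine duration (AQD) of uninfected people subject to a bound on the escape probability, which is the probability that an infected person is released before symptoms appear. In their discussion they noted that infection rates change, and recommended building each rule from the current distribution. Their problem, however, involves only distributions conditional on infection status. If the escape probability is held fixed, a hundredfold fall in the overall infection rate does not by itself change their rule. An authority that knew the course of the epidemic could do better. The question is how much of this gain is available without that knowledge.

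The closest earlier work concerns online allocation. In one-way trading a fixed stock is sold at changing prices, and the best competitive ratio is logarithmic in the price range (El-Yaniv et al., 2001). Lin et al. (2019) showed, for a fixed stock and concave revenues, that it is optimal to follow the increments of the hindsight optimum. They obtained the ratio $1+\log\rho$ for linear revenues with price range $\rho$, and this ratio up to a problem-dependent factor for concave revenues. Yang et al. (2024) gave asymptotic competitive ratios for replenishable budgets. Gómez-Vilardebó and Gündüz (2014) bounded the loss for logarithmic utility and arbitrary energy arrivals in terms of the number of periods. These results do not cover quarantine. Here the allowance of escapes is generated by the infected entrants themselves, the cost curves can have unbounded slopes, and the number of periods is unlimited.

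In this paper, we compare a policy with the best hindsight plan at escape level $\epsilon$, and ask how large an escape probability it must accept to match that plan's AQD at every date. We assume that current distributions are known and leave the period sizes unrestricted. Theorem 1 gives the exact answer for any class of populations satisfying a mild overlap condition, together with a policy that attains it. Theorem 2 shows that, when only the odds of infection vary within a factor $\rho$, the worst-case inflation of $\epsilon$ falls from $\rho$ to $1+\log\rho$, and that neither factor can be reduced in general. Theorem 3 gives the exact factors for the usual incubation models as $\epsilon\to0$.

We borrow from Lin et al. (2019) the idea of following the hindsight optimum, and the use of reordering and summation by parts to prove optimality. Comparison with a more tightly constrained optimum goes back to Sleator and Tarjan (1985). The new difficulty is that reordering the periods also changes when the allowance arrives, and one period can both supply and consume it.

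## 2. Minimax quarantine policy

A population is a joint distribution of a feature $X$, an infection indicator $I$ and, when $I=1$, an incubation period $Y\in(0,\infty)$. Subscripts $0$ and $1$ denote conditioning on $I$. A rule assigns a duration $t(X)\ge0$ and may use independent randomization. The value of the problem of Wang and Wang (2021) at level $\delta\in(0,1]$ is
$$V(\delta)=\inf\{\mathbb E_0t(X):\ \mathbb P_1(Y>t(X))\le\delta\}.\tag{1}$$
We use only this value, and no formula for the minimizing rule. Choosing level $\delta$ means using a rule that attains (1), or comes arbitrarily close to it. The following condition is assumed throughout.

**Condition 1.** Every population has $\mathbb P(I=1)>0$, and $\mathbb P(I=1\mid X)<1$ almost surely.

The function $V$ is finite and nonincreasing with $V(1)=0$, and randomization makes it convex. It is positive on $(0,1)$. Indeed, if $\mathbb E_0t_n\to0$, then $t_n\to0$ in $\mathbb P_1$-probability by Condition 1, so the escape probability tends to one. Hence $V$ is continuous and strictly decreasing.

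In period $j=1,2,\dots$, the expected numbers of infected and uninfected entrants are $a_j>0$ and $b_j>0$. The odds of infection are $p_j=a_j/b_j$, and (1) defines a function $V_j$. We call $u_j=V_j/p_j$ the *cost curve* of the population. Level $\delta_j$ costs $a_ju_j(\delta_j)$ uninfected person-days and allows $a_j\delta_j$ escapes.

Fix $\epsilon\in(0,1)$. The least cost of the first $n$ periods in hindsight is
$$H_n=\inf\Big\{\sum_{j\le n}a_ju_j(\delta_j):\ \sum_{j\le k}a_j\delta_j\le\epsilon\sum_{j\le k}a_j\ \text{ for all }k\le n\Big\},\qquad H_0=0.\tag{2}$$
A *policy* chooses $\delta_j$ from the sizes and populations of periods $1,\dots,j$. Let $\mathcal C$ be a nonempty class of populations, identified with their cost curves. A policy is *efficient* if
$$\sum_{j\le n}a_ju_j(\delta_j)\le H_n\quad\text{for all }n,\tag{3}$$
for all sizes $a_j>0$ and all $u_j\in\mathcal C$. The minimax escape probability is
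$$\alpha^*(\mathcal C)=\inf_{\text{efficient policies}}\ \sup\ \frac{\sum_{j\le n}a_j\delta_j}{\sum_{j\le n}a_j},$$
where the supremum is over all such sequences and all $n$.

Rebuilding the rule in each period at one fixed level is the policy $\delta_j\equiv\alpha$. Let $\alpha^{\rm c}(\mathcal C)$ be the smallest $\alpha$ for which this policy is efficient.

**Remark 1.** An authority usually starts from a limit $\alpha$ on the cumulative escape probability. By Theorem 1 below, it can respect this limit and always match the level-$\epsilon$ hindsight plan exactly when $\alpha^*(\mathcal C)\le\alpha$. Thus $\alpha^*$ describes the whole tradeoff between the two guarantees.

### 2.1 Derivation of the minimax solution

Suppose that one escape has a price of $\ell>0$ uninfected person-days. For a cost curve $u$ with right derivative $u'$, define
$$d_u(\ell)=\mathrm{Leb}\{\delta\in(0,1):-u'(\delta)>\ell\},\qquad \lambda_u=-u'(\epsilon),$$
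where Leb is Lebesgue measure. Here $d_u(\ell)$ is the level preferred at price $\ell$, and $\lambda_u$ is the price implied by level $\epsilon$. Also define
$$g_u(\pi)=\inf_{0<\delta\le1}\{u(\delta)+\pi(\delta-\epsilon)\},\qquad h_u(\pi)=u^{-1}\{g_u(\pi)\},$$
the latter for $0<\pi\le\lambda_u$. We abbreviate $d_{u_j}$ to $d_j$, and similarly for $\lambda$, $g$ and $h$.

The *tracking policy* keeps a reserve $R_j(\ell)$ for each price, starting from $R_0=0$. In period $j$ it chooses $\delta_j$ and updates the reserves by
$$a_ju_j(\delta_j)=\int_0^\infty\big[a_j\{d_j(\ell)-\epsilon\}-R_{j-1}(\ell)\big]_+\,d\ell,\tag{4}$$
$$R_j(\ell)=\big[R_{j-1}(\ell)-a_j\{d_j(\ell)-\epsilon\}\big]_+.\tag{5}$$
Equation (5) is the queueing recursion of Lindley (1952). The policy does not depend on $\mathcal C$.

A *mixture* is a nonempty finite collection of triples $(w_i,u_i,\pi_i)$ with $w_i>0$, $u_i\in\mathcal C$ and $0<\pi_i\le\lambda_i$. It is *balanced* if
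$$\sum_{i:\,\pi_i\le\ell}w_i\{d_i(\ell)-\epsilon\}\le0\quad\text{for every }\ell>0.\tag{6}$$
Since each $d_i$ is nonincreasing, it suffices to check (6) at the points $\ell=\pi_i$.

**Theorem 1.** *Under Condition 1, the tracking policy is well defined, has $\epsilon\le\delta_j<1$, and satisfies (3) with equality. For every class $\mathcal C$, its worst-case cumulative escape probability equals*
$$\alpha^*(\mathcal C)=\sup_{\text{balanced mixtures}}\frac{\sum_iw_ih_i(\pi_i)}{\sum_iw_i}.\tag{7}$$

The proof is in Appendix A. For given curves and prices, the maximization over normalized weights in (7) is a linear program. Each feasible point gives a lower bound for all efficient policies.

The policy has a simple explanation. After a fall in the infection rate, the hindsight plan would lengthen the past quarantines and use the escapes thus prevented to shorten the present ones. The reserves record the room for such exchanges at each price. The past cannot be changed, so the policy takes the net saving of the exchange entirely in the present period.

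**Remark 2.** Each balanced mixture yields a single fixed sequence on which the lower bound holds. The bound therefore applies even to a policy that knows the whole sequence, provided (3) is required at every date. It also applies to random choices of levels, judged in expectation, because replacing a random level by its mean does not increase the expected cost.

### 2.2 A sharp logarithmic bound

**Condition 2.** There are $\lambda_->0$ and $\rho>1$ such that $\lambda_-\le\lambda_u\le\rho\lambda_-$ for all $u\in\mathcal C$.

Condition 2 restricts only the slope of each curve at $\epsilon$. The feature and incubation distributions may otherwise change freely.

The main example is the class $\mathcal C(V,\rho)$ in which the distributions given $I$ are fixed and the odds range over $[p_-,\rho p_-]$. It satisfies Condition 2 for every $\epsilon$. Multiplying all cost curves by one constant changes neither $\alpha^*$ nor $\alpha^{\rm c}$, so we take $p_-=1$.

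**Theorem 2.** *Suppose Condition 1 holds.*

*(a) Under Condition 2, $\alpha^*(\mathcal C)\le(1+\log\rho)\epsilon$. For the class $\mathcal C(V,\rho)$, also $\alpha^{\rm c}\le\rho\epsilon$.*

*(b) Let $V_k$ correspond to a Weibull incubation period with shape $k$, unit scale and no features. For every $\rho>1$,*
$$\lim_{\epsilon\to0}\liminf_{k\to\infty}\frac{\alpha^*\{\mathcal C(V_k,\rho)\}}{\epsilon}=1+\log\rho,\qquad
\lim_{\epsilon\to0}\liminf_{k\to\infty}\frac{\alpha^{\rm c}\{\mathcal C(V_k,\rho)\}}{\epsilon}=\rho.$$

*(c) For every fixed $V$ and $\epsilon$, $\alpha^*\{\mathcal C(V,\rho)\}\to1$ as $\rho\to\infty$.*

The proof is in Appendix B. To interpret the theorem, consider an authority with limit $\alpha$ and odds that vary within a factor $\rho$. With a constant level, it can in general promise only to match the hindsight plan at level $\alpha/\rho$. With tracking, it matches the plan at level $\alpha/(1+\log\rho)$. Part (b) shows that no better general promise is possible. Part (c) shows that some bound on the range is necessary for every incubation distribution.

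## 3. Application to common incubation models

### 3.1 Exact factors for a small escape probability

The extremal incubation periods in Theorem 2(b) are nearly deterministic. For a fixed distribution of the usual kind, the factors are smaller and can be computed in the limit.

**Condition 3.** Given $I=1$, $Y=\sigma(X)Y_0$, where $Y_0$ is independent of $X$ and has a positive continuous density on $(0,\infty)$. The scale $\sigma$ and the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ of $X$ are bounded away from zero and infinity. If $Q(\delta)$ is the upper $\delta$ quantile of $Y_0$, then $\tau(\delta)=-\delta Q'(\delta)$ is slowly varying: $\tau(z\delta)/\tau(\delta)\to1$ as $\delta\to0$, for each $z>0$.

The function $\tau$ is the reciprocal of the hazard at $Q(\delta)$. For the Weibull distribution with shape $k$, it is proportional to $\{\log(1/\delta)\}^{1/k-1}$. For the gamma distribution it has a positive limit. For the lognormal distribution it is asymptotically proportional to $Q(\delta)\{\log(1/\delta)\}^{-1/2}$, and $Q$ is slowly varying. All three families are therefore covered. The COVID-19 incubation model of Wang and Wang (2021), a Weibull distribution with shape 1.57 and an age-dependent scale, has this scale form.

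Let $\varphi(y)=ye^{1/y-1}$. For $\rho>1$, let $y_0\in(1,\rho)$ solve
$$\varphi(y_0)=1+\int_{y_0}^\rho\Big(\frac1y-\frac1\rho\Big)e^{1/y-1}\,dy.\tag{8}$$
The left side minus the right side is strictly increasing in $y_0$, negative at $1$ and positive at $\rho$. So the solution exists and is unique. Put
$$\kappa(\rho)=\varphi(y_0),\qquad S(\rho)=\frac{(\rho-1)\rho^{1/(\rho-1)}}{e\log\rho}.$$
Specht (1960) showed that $S(\rho)$ is the largest ratio of a weighted arithmetic mean to the corresponding geometric mean for numbers in $[1,\rho]$. It is attained by weights on the two endpoints.

**Theorem 3.** *Under Conditions 1 and 3, for fixed $V$ and $\rho>1$,*
$$\lim_{\epsilon\to0}\frac{\alpha^*\{\mathcal C(V,\rho)\}}\epsilon=\kappa(\rho),\qquad
\lim_{\epsilon\to0}\frac{\alpha^{\rm c}\{\mathcal C(V,\rho)\}}\epsilon=S(\rho).$$
*As $\rho\to\infty$, $\kappa(\rho)\sim(\log\rho)/e$ and $S(\rho)\sim\rho/(e\log\rho)$.*

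The proof is in Appendix C. The limits depend on neither the features nor the incubation family.

### 3.2 Numerical illustration

Table 1 evaluates the factors. The bounds of Theorem 2 hold for every $\epsilon$. The values from Theorem 3 are limits, and we do not claim that they are accurate at $\epsilon=0.05$.

**Table 1.** Inflation of the escape probability when the odds of infection vary within a factor $\rho$

| $\rho$ | Constant level, Theorem 2 | Tracking, Theorem 2 | Constant level, $S(\rho)$ | Tracking, $\kappa(\rho)$ |
|---|---|---|---|---|
| 10 | 10 | 3.30 | 1.86 | 1.33 |
| 100 | 100 | 5.61 | 8.29 | 1.91 |
| 1000 | 1000 | 7.91 | 53.57 | 2.58 |

For an exact example, take an exponential incubation period with mean 5 days, no features and $\epsilon=0.05$. Then $V(\delta)=5\log(1/\delta)$. Suppose two periods have equally many uninfected entrants, and the odds fall tenfold between them.

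The constant level 0.05 gives 15.0 days in both periods. The hindsight plan uses levels 0.0275 and 0.275, which give 18.0 and 6.5 days and an AQD of 12.2. Tracking reaches the same AQD with 15.0 and 9.4 days, and its cumulative escape probability is 5.9%. A constant level needs 8.7% to reach that AQD.

## 4. Discussion

Solving problem (1) at the same level in every period ignores the date as a predictor of infection. Theorem 1 identifies the best guarantee that can be obtained by using it. When only the infection rate changes, the worst-case dependence on its range falls from linear to logarithmic.

Our model has several limitations. We treat current distributions as known, so the upper bounds do not include estimation error. We control expected cumulative escapes, so the escape probability can be high in a single period of low prevalence. It is about 15% in the second period of the example. Finally, the lower bounds use unrestricted period sizes and a comparison at every date. If performance were assessed only at an announced final date, the minimax value could be smaller. We have not determined it.

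## Appendix A. Proof of Theorem 1

Fix a cost curve $u$ and drop the subscript. The function $-u'$ is positive, nonincreasing and right-continuous on $(0,1)$. Hence $d$ is nonincreasing and right-continuous, it tends to zero at infinity, and
$$d(\ell)>\delta\iff\ell<-u'(\delta).\quad\text{In particular,}\quad d(\ell)>\epsilon\iff\ell<\lambda.\tag{A1}$$
We also have
$$u(\delta)=\int_0^\infty\{d(\ell)-\delta\}_+\,d\ell,\qquad g(\pi)=\int_0^\pi\{d(\ell)-\epsilon\}\,d\ell\quad(\pi\ge0).\tag{A2}$$
The first identity is Fubini's theorem applied to $u(\delta)=\int_\delta^1(-u')$. It gives $u(\delta)+\pi\delta\ge\int_0^\pi d(\ell)\,d\ell$. For $\pi>0$, equality holds at $\delta=d(\pi)$, or as $\delta\downarrow0$ if $d(\pi)=0$. For $\pi=0$ it holds at $\delta=1$. This proves the second identity.

**Lemma 1.** *Let $0<\pi\le\lambda$. Then $h=h(\pi)$ lies in $[\epsilon,1)$, and $\theta=-u'(h)$ satisfies $\pi\le\theta\le\lambda$, with $\theta=\pi$ only if $\pi=\lambda$. Moreover,*
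$$h-\epsilon\le\int_\pi^\infty\{d(\ell)-\epsilon\}_+\frac{d\ell}\ell.\tag{A3}$$

*Proof.* By (A1) and (A2), $g$ increases strictly from $0$ to $u(\epsilon)$ on $[0,\lambda]$. So $h\in[\epsilon,1)$ and $0<\theta\le\lambda$, and $h=\epsilon$ exactly when $\pi=\lambda$. Computing $u(\epsilon)-u(h)$ from each identity in (A2) gives
$$\int_\pi^\lambda(d-\epsilon)\,d\ell=\theta(h-\epsilon)+\int_\theta^\lambda(d-\epsilon)\,d\ell.$$
Thus $\theta(h-\epsilon)=\int_\pi^\theta(d-\epsilon)\,d\ell$. The integrand is positive below $\lambda$. Hence $\theta\ge\pi$, with equality only if $h=\epsilon$. Division by $\theta$ gives (A3). ∎

**Lemma 2.** *For every sequence of periods,*
$$H_n=\int_0^\infty M_n(\ell)\,d\ell,\qquad M_n(\ell)=\max_{0\le k\le n}\sum_{j\le k}a_j\{d_j(\ell)-\epsilon\}.$$

*Proof.* For a plan feasible in (2) and any $k\le n$,
$$\sum_{j\le n}a_j\{d_j(\ell)-\delta_j\}_+\ge\sum_{j\le k}a_j\{d_j(\ell)-\delta_j\}\ge\sum_{j\le k}a_j\{d_j(\ell)-\epsilon\}.$$
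Maximizing over $k$ and integrating gives $H_n\ge\int M_n$.

Conversely, (2) is a convex program with finite value, and $\delta_j\equiv\epsilon/2$ is strictly feasible. It therefore has Lagrange multipliers $\mu_k\ge0$ and no duality gap (Rockafellar, 1970, Theorem 28.2). With $\Lambda_j=\sum_{k=j}^n\mu_k$,
$$H_n=\sum_{j\le n}a_jg_j(\Lambda_j)=\int_0^\infty\sum_{j:\,\Lambda_j>\ell}a_j\{d_j(\ell)-\epsilon\}\,d\ell.$$
Since $\Lambda_j$ is nonincreasing, the inner sum runs over an initial segment. It is thus at most $M_n(\ell)$. ∎

*Efficiency of tracking.* Induction in (5) gives $R_n=M_n-\sum_{j\le n}a_j(d_j-\epsilon)$, and hence
$$M_j-M_{j-1}=[a_j(d_j-\epsilon)-R_{j-1}]_+.$$
By Lemma 2, the right side of (4) equals $H_j-H_{j-1}$.

For $0<v\le a_j$, consider the function
$$\ell\mapsto R_{j-1}(\ell)-v\{d_j(\ell)-\epsilon\}.$$
It is nondecreasing and right-continuous. It is negative for $\ell<\min_{i\le j}\lambda_i$ and nonnegative for $\ell\ge\lambda_j$. So it is nonnegative exactly on an interval $[\pi_j(v),\infty)$ with $0<\pi_j(v)\le\lambda_j$. The endpoint $\pi_j(v)$ is nondecreasing in $v$. Considering the cases $d_j(\ell)\le\epsilon$ and $d_j(\ell)>\epsilon$ separately gives
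$$\int_0^{a_j}\{d_j(\ell)-\epsilon\}1\{\pi_j(v)\le\ell\}\,dv=R_{j-1}(\ell)-R_j(\ell),\tag{A4}$$
$$\int_0^{a_j}\{d_j(\ell)-\epsilon\}1\{\pi_j(v)>\ell\}\,dv=M_j(\ell)-M_{j-1}(\ell).$$
Integrating the second identity in $\ell$ yields
$$H_j-H_{j-1}=\int_0^{a_j}g_j\{\pi_j(v)\}\,dv\in(0,\,a_ju_j(\epsilon)].$$
So (4) has a unique solution $\delta_j\in[\epsilon,1)$, and (3) holds with equality.

*Upper bound.* The function $u_j^{-1}$ is convex, so Jensen's inequality gives
$$a_j\delta_j\le\int_0^{a_j}h_j\{\pi_j(v)\}\,dv.\tag{A5}$$
The sum of (A4) over $j\le n$ is $-R_n(\ell)\le0$. This is (6) with integrals in place of sums.

Divide each $(0,a_j]$ into equal subintervals, and replace $\pi_j(v)$ on each by its value at the right endpoint. Prices only increase, and they stay at most $\lambda_j$. At any $\ell$, the replacement therefore removes only terms with $\ell<\lambda_j$, which are positive by (A1). We obtain a balanced mixture of total weight $\sum_{j\le n}a_j$. The integrands in (A5) are bounded and monotone, so the Riemann sums converge as the partition is refined. Hence the cumulative escape probability of tracking is at most the supremum in (7).

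*Lower bound.* Take a balanced mixture with $N$ members. Write $h_i=h_i(\pi_i)$ and $\theta_i=-u_i'(h_i)$, and order the members so that $\theta_1\le\dots\le\theta_N$. Present them as $N$ periods with $a_i=w_i$. We first show that every initial segment is balanced:
$$\sum_{i\le k:\,\pi_i\le\ell}w_i\{d_i(\ell)-\epsilon\}\le0\quad\text{for all }k\text{ and }\ell.\tag{A6}$$

Suppose $\ell<\theta_k$. Each $i>k$ has $\lambda_i\ge\theta_i>\ell$, and so $d_i(\ell)>\epsilon$. Thus (A6) follows from (6) by deleting positive terms.

Suppose $\ell\ge\theta_k$. Every $i\le k$ has $\pi_i\le\theta_i\le\theta_k$. If $\pi_i=\theta_k$, Lemma 1 gives $\lambda_i=\theta_k\le\ell$, so its term is nonpositive. For some $\ell'<\theta_k$, the remaining indices are exactly those $i\le k$ with $\pi_i\le\ell'$. Their sum at $\ell$ is at most their sum at $\ell'$, which is nonpositive by the first case. This proves (A6).

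Terms with $\pi_i>\ell$ are positive by (A1). So (A6) implies
$$M_n(\ell)\le\sum_{i\le n:\,\pi_i>\ell}w_i\{d_i(\ell)-\epsilon\}.$$
Integrating gives $H_n\le\sum_{i\le n}w_ig_i(\pi_i)=\sum_{i\le n}w_iu_i(h_i)$. Any levels satisfying (3) thus have
$$D_n:=\sum_{i\le n}w_i\{u_i(h_i)-u_i(\delta_i)\}\ge0\qquad(n\le N).$$
Convexity gives $\delta_i-h_i\ge\{u_i(h_i)-u_i(\delta_i)\}/\theta_i$. Summation by parts now yields
$$\sum_{i\le N}w_i(\delta_i-h_i)\ge\frac{D_N}{\theta_N}+\sum_{n<N}D_n\Big(\frac1{\theta_n}-\frac1{\theta_{n+1}}\Big)\ge0.$$
So on this sequence every efficient policy has cumulative escape probability at least $\sum w_ih_i/\sum w_i$. ∎

## Appendix B. Proof of Theorem 2

For $u=V/p$, the definitions give
$$d_u(\ell)=d_V(p\ell),\quad\lambda_u=\lambda_V/p,\quad g_u(\pi)=g_V(p\pi)/p,\quad h_u(\pi)=h_V(p\pi).\tag{B1}$$
We also use a standard fact. Pointwise convergence of convex functions to a finite limit on an open interval is locally uniform, and their one-sided derivatives converge wherever the limit is differentiable (Rockafellar, 1970, Theorems 10.8 and 24.5).

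*(a)* Take a balanced mixture with $\sum w_i=1$. By (A3),
$$\sum_iw_i\{h_i(\pi_i)-\epsilon\}\le\int_0^\infty G(\ell)\frac{d\ell}\ell,\qquad G(\ell)=\sum_{i:\,\pi_i\le\ell}w_i\{d_i(\ell)-\epsilon\}_+.$$
By (6), $G(\ell)\le\sum_iw_i\{\epsilon-d_i(\ell)\}_+\le\epsilon$. By (A1), the middle expression vanishes for $\ell<\lambda_-$, and $G$ vanishes for $\ell\ge\rho\lambda_-$. The integral is therefore at most $\epsilon\log\rho$, and Theorem 1 gives the first claim.

In $\mathcal C(V,\rho)$ we have $b_j\le a_j\le\rho b_j$. A plan feasible in (2) thus has $\sum b_j\delta_j\le\rho\epsilon\sum b_j$. By Jensen's inequality, $H_n\ge V\{\min(\rho\epsilon,1)\}\sum b_j$. This proves the second claim.

*(b)* The upper bounds follow from (a). For the lower bounds, note that the incubation period tends to 1 in probability as $k\to\infty$. It follows that $V_k(\delta)\to1-\delta$. To see this, take a small $\eta>0$. The rule that releases at once with probability $\delta-\eta$, and otherwise holds for time $1+\eta$, is feasible for large $k$. Conversely, a feasible rule has $\mathbb P(t<1-\eta)\le\delta+o(1)$, so its cost is at least $(1-\eta)(1-\delta)-o(1)$.

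Consequently $\lambda_{V_k}\to1$, and $d_{V_k}(\ell)\to1\{\ell<1\}$ for $\ell\ne1$. Also $h_{V_k}(\pi)\to1-(1-\epsilon)\pi$ for $0<\pi<1$.

Fix an integer $K\ge1$, put $q=\rho^{1/K}$, and take $0<\eta<q-1$. Define a mixture with odds $p_i=\rho q^{-i}$ for $0\le i\le K$ by
$$w_0=1,\quad\pi_0=\lambda_{V_k}/\rho;\qquad w_i=\epsilon,\quad\pi_i=(1+\eta)/p_{i-1}\quad(i\ge1).$$
For large $k$ the prices increase with $i$ and satisfy $\pi_i\le\lambda_i$. Inequality (6) holds at $\pi_0$ by (A1). At $\pi_i$ with $i\ge1$, its left side tends to
$$-\epsilon-(i-1)\epsilon^2+\epsilon(1-\epsilon)<0.$$
So the mixture is balanced for large $k$. Applying (7) and then letting $\eta\to0$ gives
$$\liminf_{k\to\infty}\frac{\alpha^*}\epsilon\ge1+\frac{(1-\epsilon)K(1-\rho^{-1/K})}{1+K\epsilon}.$$
Let $\epsilon\to0$ and then $K\to\infty$ to obtain $1+\log\rho$.

For the constant level, take two periods with $(a_1,p_1)=(1,\rho)$ and $(a_2,p_2)=(\epsilon,1)$. The plan $(\epsilon^2,1)$ is feasible in (2). Efficiency therefore requires $(1+\rho\epsilon)V_k(\alpha^{\rm c})\le V_k(\epsilon^2)$. Hence $\liminf_k\alpha^{\rm c}\ge\rho\epsilon/(1+\rho\epsilon)$, which gives the second limit.

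*(c)* Fix $\eta\in(0,1)$. Since $g_V(\pi)\to0$ as $\pi\to0$, there is $c\in(0,\lambda_V)$ with $h_V(c)\ge1-\eta$. Choose $q$ with $cq>\lambda_V$ and $d_V(cq)\le\epsilon/2$. Let $K=\lfloor\log\rho/\log q\rfloor$ and $p_i=\rho q^{-i}$. Take
$$w_0=1,\quad\pi_0=\lambda_V/\rho;\qquad w_i=\epsilon/2,\quad\pi_i=c/p_i\quad(1\le i\le K).$$
The prices increase with $i$, and (6) holds at $\pi_0$. At $\pi_i$ with $i\ge1$, every earlier member has $d\le\epsilon/2$. So the left side of (6) is at most $-\epsilon/2+(\epsilon/2)(1-\epsilon)<0$. By (7),
$$\alpha^*\ge\frac{(1-\eta)K\epsilon}{2+K\epsilon}.$$
Let $\rho\to\infty$ and then $\eta\to0$. ∎

## Appendix C. Proof of Theorem 3

**Lemma 3.** *Under Condition 3, put $T_\epsilon=\tau(\epsilon)\,\mathbb E_0\sigma(X)$. For every $z>0$, $\{V(\epsilon)-V(\epsilon z)\}/T_\epsilon\to\log z$ as $\epsilon\to0$.*

*Proof.* For $0<x\le1/\epsilon$, let
$$\psi_\epsilon(x)=\frac{Q(\epsilon)-Q(\epsilon x)}{\tau(\epsilon)}=\int_1^x\frac{\tau(\epsilon s)}{\tau(\epsilon)}\frac{ds}s.$$
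We use two facts about slowly varying functions (Bingham et al., 1987, Theorems 1.2.1 and 1.5.6). First, $\tau(\epsilon s)/\tau(\epsilon)\to1$ locally uniformly in $s$. Hence $\psi_\epsilon\to\log$ locally uniformly. Second, for some $\delta_0\in(0,1)$, we have $\tau(\delta')/\tau(\delta)\le2(\delta'/\delta)^{1/2}$ whenever $\delta\le\delta'\le\delta_0$.

Let $\epsilon<\delta_0$. The second fact gives $\psi_\epsilon(x)\le4\sqrt x$ for $1\le x\le\delta_0/\epsilon$. For larger $x$ it gives
$$\psi_\epsilon(x)\le4\sqrt x+\frac{Q(\delta_0)}{\tau(\epsilon)}\le\Big\{4+\frac{2Q(\delta_0)}{\tau(\delta_0)}\Big\}\sqrt x.$$
These bounds control large $x$, and the monotonicity of $\psi_\epsilon$ controls small $x$. Therefore, uniformly for $\beta$ in compact subsets of $(0,\infty)$,
$$\sup_x\{\psi_\epsilon(x)-\beta x\}\to-\log\beta-1.\tag{C1}$$

Let $\tilde{\mathbb P}$ have density $\sigma/\mathbb E_0\sigma$ with respect to $\mathbb P_0$. The likelihood ratio $r=d\mathbb P_1/d\tilde{\mathbb P}$ of $X$ is bounded away from zero and infinity. Every rule can be written as $t=\sigma(X)Q(\epsilon Z)$ with $0<Z\le1/\epsilon$, and its escape probability is $\epsilon\tilde{\mathbb E}(rZ)$. Hence
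$$V(\epsilon z)=Q(\epsilon)\,\mathbb E_0\sigma-T_\epsilon\sup\{\tilde{\mathbb E}\psi_\epsilon(Z):\tilde{\mathbb E}(rZ)\le z\}.$$
By (C1) with $\beta=r/z$, the supremum is at most $\log z-\tilde{\mathbb E}\log r+o(1)$. The choice $Z=z/r$ attains this value up to $o(1)$. Subtracting the case $z=1$ proves the lemma. ∎

*Rescaling.* By Lemma 3 and the convergence of derivatives of convex functions, $\epsilon\lambda_V/T_\epsilon\to1$. Moreover, for $\pi=T_\epsilon/(\epsilon x)$ and uniformly for $x$ in compact subsets of $(0,\infty)$,
$$\frac{d_V(\pi)}\epsilon=x+o(1),\qquad\frac{V(\epsilon)-g_V(\pi)}{T_\epsilon}=\log\varphi(x)+o(1),\qquad\frac{h_V(\pi)}\epsilon=\varphi(x)+o(1).\tag{C2}$$
The second relation follows from the first, since $g_V(\pi)=V\{d_V(\pi)\}+\pi\{d_V(\pi)-\epsilon\}$. The third holds for $\pi\le\lambda_V$ and follows from the second and Lemma 3.

*Upper bound for $\alpha^*$.* Write $\kappa=\kappa(\rho)$ and $\nu(y)=e^{1/y-1}/y$, so that $\varphi'(y)=(y-1)\nu(y)$. We claim that, for $1\le p\le m\le\rho$,
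$$p\,\varphi(m/p)\le\kappa p+\int_{y_0}^\rho1\{y\le m\}(y-p)\nu(y)\,dy.\tag{C3}$$
The left side equals $me^{p/m-1}$ and is convex in $p$. The right side is affine in $p$. So it suffices to check the two endpoints.

At $p=1$, the right side is $\varphi\{\max(m,y_0)\}\ge\varphi(m)$. At $p=m$, the claim reads
$$\int_{y_0}^\rho(1-y/m)_+\,\nu(y)\,dy\le\kappa-1.$$
The left side is nondecreasing in $m$, and equality holds at $m=\rho$ by (8). This proves (C3).

Take a balanced mixture with $\sum w_i=1$, odds $p_i$ and prices $\pi_i=T_\epsilon/(\epsilon m_i)$. Applying (6) and (A1) at the smallest price shows that all prices are at least $\lambda_V/\rho$. Hence $p_i-o(1)\le m_i\le\rho+o(1)$. Here and below, the errors are uniform over mixtures. By (B1), (C2) and (6),
$$\sum_{i:\,m_i\ge y}w_i(y/p_i-1)\le o(1)\quad\text{uniformly for }y\in[1,\rho].$$
By uniform continuity, (C3) holds at $(p_i,m_i)$ up to $o(1)$. Multiplying it by $w_i/p_i$ and summing gives $\sum_iw_i\varphi(m_i/p_i)\le\kappa+o(1)$. By (7) and (C2), $\limsup\alpha^*/\epsilon\le\kappa$.

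*Lower bound for $\alpha^*$.* Let $B(m)=(\rho-m)/(m-1)$. Fix $\eta\in(0,1)$ and a grid $\rho=m_0>m_1>\dots>m_K=y_0$. Member $0$ of the mixture has odds $\rho$, weight $\rho$ and price $\lambda_V/\rho$. Member $i\ge1$ has odds $1$, price $T_\epsilon/(\epsilon m_i)$ and weight
$$w_i=(1-\eta)\{B(m_i)-B(m_{i-1})\}.$$
For small $\epsilon$ the prices increase with $i$ and satisfy $\pi_i\le\lambda_i$, and (6) holds at $\pi_0$. At $\pi_i$ with $i\ge1$, the left side of (6) divided by $\epsilon$ tends to
$$(m_i-\rho)+(1-\eta)B(m_i)(m_i-1)=-\eta(\rho-m_i)<0.$$
So the mixture is balanced for small $\epsilon$. Apply (7) and (C2), then refine the grid and let $\eta\to0$. This gives
$$\liminf_{\epsilon\to0}\frac{\alpha^*}\epsilon\ge\frac{\rho-\int_{y_0}^\rho\varphi(m)B'(m)\,dm}{\rho+B(y_0)}.$$
Integration by parts and (8) give
$$-\int_{y_0}^\rho\varphi B'\,dm=\kappa B(y_0)+\int_{y_0}^\rho(\rho-m)\nu(m)\,dm=\kappa B(y_0)+\rho(\kappa-1).$$
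The ratio above therefore equals $\kappa$.

*The constant level.* For $n$ periods, let $\bar p$ and $\tilde p$ be the arithmetic and geometric means of the $p_j$ with weights $b_j$. Put $\pi=T_\epsilon/(\epsilon\bar p)$. The last constraint in (2) implies $H_n\ge\sum a_jg_j(\pi)$. By (B1) and (C2), uniformly over sequences,
$$\frac{H_n}{\sum b_j}\ge V(\epsilon)-T_\epsilon\{\log(\bar p/\tilde p)+o(1)\}\ge V(\epsilon)-T_\epsilon\{\log S(\rho)+o(1)\}.$$
By Lemma 3, for each $z>S(\rho)$ the constant level $\epsilon z$ is efficient for small $\epsilon$.

Conversely, take a period with odds $\rho$ followed by one with odds $1$, with sizes such that $\bar p/\tilde p=S(\rho)$. The plan $\delta_j=\epsilon\bar p/p_j$ is feasible for small $\epsilon$. Its AQD is $V(\epsilon)-T_\epsilon\{\log S(\rho)+o(1)\}$. So for each $z<S(\rho)$, the level $\epsilon z$ is not efficient for small $\epsilon$.

*Growth in $\rho$.* Equation (8) gives $\kappa=e^{-1}\log(\rho/y_0)+O(1)$, and the definition of $\varphi$ gives $\kappa\le y_0\le e\kappa$. Hence $\kappa(\rho)\sim(\log\rho)/e$. The statement for $S(\rho)$ follows from its formula. ∎
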